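\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfU}{\bm{U}}
\newcommand{\bfZ}{\bm{Z}}

\begin{document}

\title{On the Speed of Copula Tracks of $D$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A copula $C$ on $[0,1]^d$ generates a $D$-norm. Falk showed that the powers of this norm converge to the $L_1$-norm unless two components coincide. We determine how fast this convergence can be. Let $\Delta_n(C)$ be the uniform distance on the unit cube between the $n$-th power and the $L_1$-norm, and let $\Pi_d$ be the independence copula. For all $n\ge1$ and $d\ge2$, the infimum over $C$ of $\Delta_n(C)/\Delta_n(\Pi_d)$ lies between $ce^{-12n/d}$ and $Ke^{-n/(8d)}$, with absolute constants $c,K>0$. Independence is thus optimal up to a constant factor exactly when $n=O(d)$. The best geometric rate in dimension $d$ is $8/9-\Theta(1/d)$, and for large $d$ no exchangeable copula attains it.
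\end{abstract}

\maketitle

\section{Introduction}

A random vector (rv) $\bfZ=(Z_1,\dots,Z_d)$ with nonnegative components of mean one generates the \emph{$D$-norm}
\[
\norm{\bfx}_D=E\Bigl(\max_{1\le j\le d}\abs{x_j}Z_j\Bigr),\qquad \bfx\in\mathbb R^d.
\]
The functions $\exp(-\norm{\bfx}_D)$, $\bfx\le\bm0$, are the max-stable distribution functions (df) with standard negative exponential margins, and $\norm\cdot_1$ corresponds to independent margins. \citet{falk} multiplies $D$-norms by multiplying independent generators componentwise, and calls a sequence of partial products a \emph{track}.

Let $\bfU$ follow a copula $C$ on $[0,1]^d$, $d\ge2$, and let $\bfZ^{(1)},\bfZ^{(2)},\dots$ be independent copies of $\bfZ:=2\bfU$. The rv $\bfX^{(n)}:=\bfZ^{(1)}\cdots\bfZ^{(n)}$ generates the $n$-th element $\norm\cdot_{C^n}$ of the \emph{copula track} of $C$. Put
\[
\Delta_n(C):=d-\norm{\bm1}_{C^n}=d-2^nE\Bigl(\max_{1\le j\le d}\prod_{k=1}^nU_j^{(k)}\Bigr).
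\]
From his characterization of the idempotent $D$-norms, \citet[Corollary 4.4]{falk} deduces that $\Delta_n(C)\to0$ if no two components of $\bfU$ are a.s.\ equal. We show how far this result can be improved by the choice of $C$. There are absolute constants $c,K>0$ such that, for all $n\ge1$ and $d\ge2$,
\begin{equation}\label{eq:main}
c\,e^{-12n/d}\,\Delta_n(\Pi_d)\le\inf_C\Delta_n(C)\le K\,e^{-n/(8d)}\,\Delta_n(\Pi_d),
\end{equation}
where $\Pi_d$ is the independence copula. No dependence structure, however negative, gains more than a constant factor during the first $d$ multiplications. The order of $\Delta_n(\Pi_d)$ is given in Lemma \ref{lem:indep}. For example, $\inf_C\Delta_n(C)$ is of exact order $d^2(8/9)^n/\sqrt n$ for $n\le d\le e^{0.072n}$.

We will work with the function
\[
\delta_n(\bfx):=\norm{\bfx}_1-\norm{\bfx}_{C^n},\qquad \bfx\ge\bm0.
\]
It is nonnegative, homogeneous and, by the triangle inequality, superadditive. Hence it is monotone, and $\Delta_n(C)$ is its maximum on $[0,1]^d$. Conditioning on the first $k$ factors gives
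\begin{equation}\label{eq:split}
\Delta_{k+m}(C)=E\bigl(\delta_m(\bfX^{(k)})\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:count}
\delta_n(\bfx)=\int_0^\infty E(N(y)-1)^+\,dy,\qquad N(y):=\#\{j:x_jX^{(n)}_j>y\}.
\end{equation}

\begin{rem}\upshape
Regard $Z_1,\dots,Z_d$ as the densities of $d$ equally likely hypotheses. Then $\Delta_n(C)/d$ is the smallest error probability based on $n$ observations. For fixed $C$, its geometric rate is therefore the largest of the pairwise coefficients of \citet{chernoff}; see \citet{torgersen}. This does not tell how small these coefficients can be simultaneously, nor what happens when $d$ grows with $n$.
\end{rem}

\begin{rem}\upshape
The closest relatives of \eqref{eq:main} belong to coding theory, where the track of $\Pi_d$ corresponds to a random code with $d$ independent words of length $n$. The error exponent of such codes is due to \citet{gallager}, and \citet{domb} extended it to random linear codes. For the subexponential factors see \citet{altug} and \citet{honda}. These results concern particular ensembles, whereas \eqref{eq:main} allows any dependence among the $d$ components.

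The lower bounds of \citet{sgb} hold for arbitrary codes on finite channels, but they are bounds on the exponential scale. To handle asymmetric pairs they pass to a subfamily of logarithmic size; the Ramsey-theoretic approach in \citet{bondaschi} also relies on a small subfamily. We take from \citet{sgb} the idea of splitting the $n$ factors into two blocks. The main new tool is Lemma \ref{lem:select}, which retains a fixed proportion of the components.
\end{rem}

In Section \ref{sec:pairs} we show that the bivariate projections of a copula track cannot all be fast. Section \ref{sec:small} turns this into a lower bound for $\delta_m(\bfx)$ when $\bfx$ has small support. The first inequality in \eqref{eq:main} is established in Section \ref{sec:lower}. Section \ref{sec:fast} contains the second one, together with bounds for the best geometric rate. Throughout, the same copula is used in every factor; Remark \ref{rem:vary} shows that this cannot be dropped. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ involve absolute constants only.

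\section{Bivariate Projections}\label{sec:pairs}

Fix a copula $C$ and put $\rho:=8/9$. The function
\[
\mu_{ij}(s):=E(Z_i^sZ_j^{1-s}),\qquad s\in[0,1],
\]
equals one at both endpoints and is strictly convex unless $U_i=U_j$ a.s. Let $\rho_{ij}$ be its minimum and $s_{ij}=1/2+\tau_{ij}\in(0,1)$ its minimizer, with $\tau_{ij}:=0$ if $U_i=U_j$ a.s. Since $E(\log^2(U_i/U_j))\le4$ and $P(\min(U_i,U_j)>u)\ge1-2u$, we have
\begin{equation}\label{eq:basic}
|\mu_{ij}'|\le4,\qquad \mu_{ij}''\le8,\qquad \rho_{ij}\ge E(\min(Z_i,Z_j))\ge1/2.
\end{equation}
Independent components give $\rho_{ij}=\rho$.

Write $\ip\cdot\cdot$ for the inner product of $L^2$. The variables $f_j:=\sqrt2(3\sqrt{U_j}-2)$ have mean zero and variance one. Set
\[
R_{ij}:=\ip{f_i}{f_j}=9\mu_{ij}(1/2)-8,\qquad M_{ij}:=9\rho_{ij}-8-\tau_{ij}^2/4.
\]
Both matrices are symmetric with unit diagonal. If $C$ is exchangeable, then $M=R$ is positive semidefinite. The first lemma controls the difference in general.

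\begin{lemma}\label{lem:expand}
There are numbers $a_{ij}\in[0,2/3]$ with the following properties.
\begin{enumerate}
\item[(a)] $M_{ij}\ge\min(R_{ij},1/4)-W_{ij}$, where $W_{ij}:=(a_{ij}^2+a_{ji}^2)/4$.
\item[(b)] If $p_1,\dots,p_d\ge0$ satisfy $\sum_jp_j\ip{f_j}v^2\le\Lambda$ for each unit vector $v\in L^2$, then $\sum_jp_ja_{ij}^2\le4\Lambda/9$ for each $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a M\"untz--Legendre expansion (cf.\ \citealp{borwein}). For $s\in(0,1]$ put
\[
b_s:=\frac{\sqrt2\,s}{(s+1)(s+3/2)},\qquad q_s:=\frac{s-1/2}{s+3/2},\qquad h_s(u):=\frac1{b_s}\Bigl(u^s-\frac1{s+1}\Bigr).
\]
Direct computation gives $\int_0^1h_sh_t\,du=1/(1-q_sq_t)$. The map $h_s\mapsto(1,q_s,q_s^2,\dots)$ therefore extends to an isometry from the closed span of the $h_s$ onto $\ell^2$. Thus there is an orthonormal sequence $(\phi_k)$ in $L^2(0,1)$ with
\begin{equation}\label{eq:muntz}
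h_s=\sum_{k\ge1}q_s^{k-1}\phi_k,\qquad \phi_1=h_{1/2},\qquad \phi_1(U_j)=f_j.
\end{equation}
Let $s=s_{ij}$ and $t=\abs{\tau_{ij}}$. Then
\[
9\rho_{ij}=\frac8{1-4t^2/9}+\theta\ip{h_s(U_i)}{h_{1-s}(U_j)},
\]
where
\[
\theta:=18b_sb_{1-s}=\frac{1-4t^2}{(1-4t^2/9)(1-t^2/4)}\in[1-4t^2,\,1-3t^2].
\]
Write $h_s=\phi_1+r_s$ and expand the inner product. The leading term satisfies $\theta R_{ij}\ge\min(R_{ij},1/4)-t^2$. The term with two remainders is bounded in absolute value by
\[
\theta\norm{r_s}\norm{r_{1-s}}=\frac{\theta t^2}{4\sqrt{1-t^2}}\le\frac{t^2}4.
\]
For the mixed terms note that $\abs{q_s},\abs{q_{1-s}}\le t/(2-t)\le1/3$. The inequalities $27(1-3t^2)\le14(2-t)$ and $t(1-3t^2)\le2/9$ yield
\[
\theta\Bigl(\frac t{2-t}\Bigr)^{k-1}\le\omega_kt,\qquad \omega_2:=\frac{14}{27},\quad \omega_k:=\frac8{81}3^{3-k}\quad(k\ge3).
\]
We have $\sum_{k\ge2}\omega_k=2/3$. Define $a_{ij}:=\sum_{k\ge2}\omega_k\abs{\ip{\phi_k(U_i)}{f_j}}$. Then (b) follows from Minkowski's inequality. As $32/9-5/4\ge9/4$, the preceding bounds give
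\[
9\rho_{ij}-8\ge\min(R_{ij},1/4)+\tfrac94t^2-t(a_{ij}+a_{ji}).
\]
Finally $2t^2-t(a_{ij}+a_{ji})\ge-(a_{ij}+a_{ji})^2/8\ge-W_{ij}$, which proves (a).
\end{proof}

Call a nonempty index set $J$ \emph{separated} if $\rho_{ij}<\rho+1/324$ for all distinct $i,j\in J$. For such pairs $M_{ij}<1/36=1/4-2/9$. Since $W_{ij}\le2/9$, part (a) forces $R_{ij}<1/4$. Consequently
\begin{equation}\label{eq:RWM}
R_{ij}\le W_{ij}+M_{ij},\qquad i,j\in J,
\end{equation}
the case $i=j$ being trivial. The next lemma is our substitute for positive semidefiniteness of $M$. Its passage from a weak type bound to a bound on a large subset is modelled on the factorization theorem of \citet{nikishin}.

\begin{lemma}\label{lem:select}
Let $\pi$ be a probability vector with positive entries on a separated set $J$, and put $\varepsilon:=\max_{i\in J}\sum_{j\in J}\pi_jM_{ij}^+$. Then there is a probability vector $\nu\le3\pi$ with
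\[
\sum_{i,j\in J}\nu_i\nu_jM_{ij}\ge-6\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the compact convex set of positive semidefinite operators of trace one on the span of the $f_j$. Put
\[
\lambda:=\max\Bigl\{\pi(T)\min_{j\in T}\ip{Yf_j}{f_j}:\ \emptyset\ne T\subset J,\ Y\in\mathcal Y\Bigr\}>0.
\]
For nonempty $S\subset J$, let $\mathcal P_S$ be the set of vectors $0\le p\le\pi$ that vanish outside $S$ and have total mass $\abs p=\pi(S)/3$. Given $Y\in\mathcal Y$, the indices with $\ip{Yf_j}{f_j}>3\lambda/(2\pi(S))$ have $\pi$-measure less than $2\pi(S)/3$. Hence some $p\in\mathcal P_S$ satisfies $\sum_jp_j\ip{Yf_j}{f_j}\le\lambda/2$. By the minimax theorem, a single $p\in\mathcal P_S$ does so for all $Y$. Taking $Y$ of rank one, we can apply Lemma \ref{lem:expand}(b) with $\Lambda=\lambda/2$ and obtain
\begin{equation}\label{eq:W}
\sum_{i,j}p_ip_jW_{ij}\le\lambda\abs p/9.
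\end{equation}

Now let $(T,Y)$ attain $\lambda$, and take the above $p$ for $S=T$. Put $v_j:=Y^{1/2}f_j/\Vert Y^{1/2}f_j\Vert$, $j\in T$. As $Y^{1/2}$ has Hilbert--Schmidt norm one,
\begin{align*}
\sum_{i,j\in T}p_ip_j(1+\ip{v_i}{v_j})R_{ij}
&\ge\Bigl\Vert\sum_jp_jv_j\otimes f_j\Bigr\Vert_{HS}^2
\ge\Bigl(\sum_jp_j\ip{v_j}{Y^{1/2}f_j}\Bigr)^2\\
&\ge\frac{\lambda\abs p^2}{\pi(T)}=\frac{\lambda\abs p}3.
\end{align*}
The factors $1+\ip{v_i}{v_j}$ lie in $[0,2]$. By \eqref{eq:RWM} and \eqref{eq:W}, the left-hand side is thus at most $2\lambda\abs p/9+2\varepsilon\abs p$. It follows that $\lambda\le18\varepsilon$.

Finally take $p$ for $S=J$ and put $\nu:=3p$. Then $\sum\nu_i\nu_jW_{ij}\le\lambda/3\le6\varepsilon$ and $\sum\nu_i\nu_jR_{ij}\ge0$. The assertion follows from \eqref{eq:RWM}.
\end{proof}

\begin{prop}\label{prop:rate}
For $d\ge4$ we have $\max_{i\ne j}\rho_{ij}\ge\rho-1/(d-3)$.
\end{prop}

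\begin{proof}
Suppose that $\max_{i\ne j}(9\rho_{ij}-8)=-y<0$. Lemma \ref{lem:select} applies to the uniform distribution on $\{1,\dots,d\}$ with $\varepsilon=1/d$. Since $\sum\nu_j^2\le3/d$, it gives $-6/d\le3/d-y(1-3/d)$, that is, $y\le9/(d-3)$.
\end{proof}

A bound with the right constant order requires an averaged version.

\begin{prop}\label{prop:average}
Let $\pi$ be a probability vector with positive entries on a separated set $J$, with $\alpha:=\max_j\pi_j\le1/12$. Then, for $m\ge1$,
\[
\sum_{i\ne j}\pi_i\pi_j\,\rho_{ij}^m\,e^{-\abs{\tau_{ij}}\sqrt m}\gtrsim e^{-12\alpha m}\rho^m.
\]
\end{prop}

\begin{proof}
Put $\chi(y):=\min(y/9,y/6)$. By concavity, $\log(1+y/8)\ge\chi(y)$ on $[-2,1]$. This interval contains $9\rho_{ij}-8$ by Lemma \ref{lem:expand}, so $\log(\rho_{ij}/\rho)\ge\chi(M_{ij})+\tau_{ij}^2/36$. As $z^2/36-z\ge-9$, it suffices to show
\[
\Sigma:=\sum_{i\ne j}\pi_i\pi_je^{m\chi(M_{ij})}\gtrsim e^{-12\alpha m}.
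\]
We may assume $\Sigma\le1$. The set $J'$ of those $i$ with $\sum_{j\ne i}\pi_je^{m\chi(M_{ij})}\le2$ then has $\pi(J')\ge1/2$. Apply Lemma \ref{lem:select} to $\pi(\cdot\mid J')\le2\pi$. Since $mM_{ij}^+\le9e^{m\chi(M_{ij})}$, we have $\varepsilon\le\bar\varepsilon:=2\alpha+36/m$. The resulting $\nu\le6\pi$ satisfies $\sum\nu_i\nu_jM_{ij}^+\le3\bar\varepsilon$ and, therefore, $\sum\nu_i\nu_jM_{ij}^-\le9\bar\varepsilon$.

Under $\nu\otimes\nu$, the pairs with $M_{ij}\le-36\bar\varepsilon$ have mass at most $1/4$, and the diagonal has mass at most $6\alpha\le1/2$. The remaining pairs give
\[
\Sigma\ge e^{-6m\bar\varepsilon}/144=e^{-216-12\alpha m}/144.\qedhere
\]
\end{proof}

\section{Vectors with Small Support}\label{sec:small}

In this section $X_j$ stands for $X_j^{(m)}$. The following estimates rest on the usual exponential change of measure. We prove them because their uniformity in $C$ is essential.

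\begin{lemma}\label{lem:tilt}
There are absolute constants $m_0$ and $\beta\in(0,1/324]$ such that the following holds for distinct indices $i,j,k$.
\begin{enumerate}
\item[(a)] $\rho_{ij}^me^{-4\sqrt m}\le E(\min(X_i,X_j))\le\rho_{ij}^m$.
\item[(b)] If $\rho_{ij}\le0.9$, then $E(\min(X_i,X_j))\lesssim\rho_{ij}^m/\sqrt m$. If, in addition, $m\ge m_0$, $x_i,x_j>0$ and $\abs{\log(x_i/x_j)}\le\sqrt m$, then
\[
E(\min(x_iX_i,x_jX_j))\gtrsim\sqrt{x_ix_j}\,\rho_{ij}^m\,e^{-\abs{\tau_{ij}}\sqrt m}/\sqrt m.
\]
\item[(c)] If $\rho':=\max(\rho_{ij},\rho_{ik},\rho_{jk})\le0.9$, then $E(\min(X_i,X_j,X_k))\le(\rho'-2\beta)^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=s_{ij}$ and $G_{ij}:=Z_i^sZ_j^{1-s}$. Let $Q$ be the probability measure with density $G_{ij}/\rho_{ij}\le4$. Under $Q$, the variable $\xi:=\log(Z_i/Z_j)$ has mean zero, variance at most $16$ and third absolute moment $O(1)$. Let $L$ be the sum of $\log(x_i/x_j)$ and $m$ independent copies of $\xi$ under $Q$. Then
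\begin{equation}\label{eq:tilt}
E(\min(x_iX_i,x_jX_j))=x_i^sx_j^{1-s}\rho_{ij}^m\,E\bigl(\min(e^{(1-s)L},e^{-sL})\bigr).
\end{equation}
The minimum on the right lies in $[e^{-\abs L},1]$, so (a) follows from Jensen's inequality.

Suppose that $\rho_{ij}\le0.9$. By \eqref{eq:basic}, $s\in[1/40,39/40]$ and $E\abs{Z_i-Z_j}\ge1/5$. Hence $P(\abs{Z_i-Z_j}\ge1/10)\ge1/20$, and the event
\begin{equation}\label{eq:event}
\abs{Z_i-Z_j}\ge1/10,\qquad \min(Z_i,Z_j,Z_k)\ge1/60
\end{equation}
has probability at least $1/40$; for (b) omit $Z_k$. On this event $\abs\xi\ge1/20$ and $G_{ij}\ge1/60$, so the $Q$-variance of $\xi$ is $\asymp1$.

By the Berry--Esseen theorem, $L$ falls into any unit interval with probability $O(m^{-1/2})$. The minimum in \eqref{eq:tilt} is at most $e^{-\abs L/40}$, which gives the upper bound in (b). Under the additional assumptions, the same theorem yields $P(\abs L\le h)\ge(c_1h-c_2)/\sqrt m$ for $0<h\le\sqrt m$, with absolute $c_1,c_2>0$. A large constant $h$ gives the lower bound.

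For (c), consider an outcome in \eqref{eq:event} and rename the indices so that $Z_a\ge Z_b\ge Z_c$. Then
\[
G_{ab}/G_{bc}\ge(Z_a/Z_c)^{1/40}\ge e^{1/800},
\]
and $G_{ij},G_{ik},G_{jk}\in[1/60,2]$. By compactness, their arithmetic mean exceeds their geometric mean $G$ by an absolute positive constant on this event. Thus $E(G)\le\rho'-2\beta$ for some absolute $\beta\in(0,1/324]$. Since $G$ is a weighted geometric mean of $Z_i,Z_j,Z_k$ with nonrandom weights, $E(\min(X_i,X_j,X_k))\le E(G)^m$.
\end{proof}

Fix from now on an absolute constant $\eta\in(0,1/100]$ with
\[
e^{3\eta}\rho\le\rho+\beta,\qquad e^{16\eta}(\rho-\beta)\le\rho.
\]

\begin{prop}\label{prop:small}
There is an absolute constant $m_1$ with the following property. Let $m\ge m_1$, and let $\bfx\ge\bm0$ have support $J\ne\emptyset$ with
\[
\abs J\le e^{\eta m},\qquad \max_Jx_j\le e^{\sqrt m}\min_Jx_j,\qquad \alpha:=\frac{\max_j\sqrt{x_j}}{\sum_j\sqrt{x_j}}\le\eta.
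\]
Then
\[
\delta_m(\bfx)\gtrsim e^{-12\alpha m}\frac{\rho^m}{\sqrt m}\Bigl(\sum_j\sqrt{x_j}\Bigr)^2.
\]
\end{prop}

\begin{proof}
Put $H:=(\sum_j\sqrt{x_j})^2$. Suppose first that $\rho_{ij}\ge\rho+\beta$ for two distinct $i,j\in J$. Monotonicity of $\delta_m$ and Lemma \ref{lem:tilt}(a) give
\[
\delta_m(\bfx)\ge\rho^me^{3\eta m-4\sqrt m}\min_Jx_j\ge\rho^me^{\eta m-5\sqrt m}H,
\]
which suffices.

Otherwise $J$ is separated. Inserting $(N-1)^+\ge\binom N2-\binom N3$ into \eqref{eq:count} yields
\[
\delta_m(\bfx)\ge\sum_{i<j}E(\min(x_iX_i,x_jX_j))-\sum_{i<j<k}E(\min(x_iX_i,x_jX_j,x_kX_k)).
\]
The first sum is $\gtrsim e^{-12\alpha m}\rho^mH/\sqrt m$, by Lemma \ref{lem:tilt}(b) and Proposition \ref{prop:average} with $\pi_j=\sqrt{x_j/H}$. By Lemma \ref{lem:tilt}(c), the second sum is at most $e^{3\eta m}(\rho-\beta)^mH\le e^{-13\eta m}\rho^mH$. As $\alpha\le\eta$, this is less than half of the first sum for large $m$.
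\end{proof}

\section{A Lower Bound for All Copula Tracks}\label{sec:lower}

Write $X_j^{(n)}=2^n\exp(-S_j^{(n)})$. For every copula, $S_j^{(n)}$ has the density $\gamma_n(t)=t^{n-1}e^{-t}/(n-1)!$ and the df $F_n(t)=\sum_{l\ge n}e^{-t}t^l/l!$. The series shows that
\begin{equation}\label{eq:hazard}
\frac nt-1\le\frac{\gamma_n(t)}{F_n(t)}\le\frac nt,\qquad 0<t<n.
\end{equation}
Put $I(a):=a-1-\log a$ and $\psi(a):=\log2-a-2I(a)$. For $a\in[0.6,2/3]$, Stirling's formula and Taylor's formula at $2/3$ give
\begin{gather}
F_n(an)\asymp\gamma_n(an)\asymp n^{-1/2}e^{-nI(a)},\label{eq:stirling}\\
\log\rho-3(2/3-a)^2\le\psi(a)\le\log\rho.\label{eq:psi}
\end{gather}
With $N_t:=\#\{j:S_j^{(n)}\le t\}$, equation \eqref{eq:count} becomes
\begin{equation}\label{eq:gamma}
\Delta_n(C)=2^n\int_0^\infty e^{-t}E(N_t-1)^+\,dt,\qquad E(N_t)=dF_n(t).
\end{equation}

\begin{lemma}\label{lem:indep}
For $n\ge1$ and $d\ge2$,
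\[
\Delta_n(\Pi_d)\asymp A:=2^n\int_0^\infty e^{-t}\min\bigl(dF_n(t),d^2F_n(t)^2\bigr)\,dt.
\]
Moreover, $A\le d$ and $A\lesssim d^2\rho^n/\sqrt n$. If $\log d\le nI(2/3)=n(\log(3/2)-1/3)$, then $A\asymp d^2\rho^n/\sqrt n$.
\end{lemma}

\begin{proof}
If $N$ is binomial with parameters $d$ and $p$, then
\[
\varphi(p):=E(N-1)^+=dp-1+(1-p)^d\le\min(dp,d^2p^2).
\]
The function $\varphi$ is convex, $\varphi(0)=\varphi'(0)=0$, and $\varphi''\ge d^2/(2e)$ on $[0,1/d]$. Hence $\varphi(p)\ge\min(dp,d^2p^2)/(4e)$, and the first claim follows from \eqref{eq:gamma}.

Next, $2^n\int e^{-t}F_n\,dt=1$, while $2^n\int e^{-t}F_n^2\,dt$ equals $E(\min(X_1^{(n)},X_2^{(n)}))$ under independence. With Lemma \ref{lem:tilt}(b) this proves the upper bounds.

For the last claim we may assume that $n$ is large, since only finitely many pairs $(n,d)$ are excluded. Then $dF_n(2n/3)\le1$ by \eqref{eq:stirling}. Restrict the integral to $[2n/3-\sqrt n,2n/3]$ and use \eqref{eq:stirling} and \eqref{eq:psi}.
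\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that
\[
\Delta_n(C)\ge c\,e^{-12n/d}\,\Delta_n(\Pi_d)
\]
for all $n\ge1$, $d\ge2$ and each copula $C$ on $[0,1]^d$.
\end{theorem}

\begin{proof}
We show that $\Delta_n(C)\gtrsim e^{-12n/d}A$.

\emph{Step 1: small $n$ or small $d$.} Superadditivity over disjoint pairs and \eqref{eq:basic} give $\Delta_n(C)\ge\lfloor d/2\rfloor2^{-n}$. As $A\le d$, this settles $d\le12$. It also allows us to assume that $n$ exceeds any given absolute constant.

For $12<d<1/\eta$, Proposition \ref{prop:rate} provides a pair with $\rho_{ij}\ge\rho(1-3/(2d))\ge\rho e^{-2/d}$. Lemma \ref{lem:tilt}(a) then gives
\[
\Delta_n(C)\ge\rho^ne^{-2n/d-4\sqrt n}\gtrsim e^{-12n/d}A.
\]
For $1/\eta\le d\le e^{\eta n}$, apply Proposition \ref{prop:small} with $m=n$ and $\bfx=\bm1$.

From now on $d>e^{\eta n}$, and we prove $\Delta_n(C)\gtrsim A$. Define $t_0$ by $dF_n(t_0)=1$ and put $g:=2/3-t_0/n$. A small absolute constant $\kappa\in(0,1/15)$ will be chosen in Step 4.

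\emph{Step 2: the case $g\ge\kappa$.} Jensen's inequality in \eqref{eq:gamma} gives the bound of \citet{lai},
\begin{equation}\label{eq:lai}
\Delta_n(C)\ge2^n\int_{t_0}^\infty e^{-t}(dF_n(t)-1)\,dt.
\end{equation}
Whenever $g>0$, \eqref{eq:hazard} yields $(\log F_n)'\ge1/2+2g$ on $(0,t_0]$, so that $\int_0^{t_0}e^{-t}d^2F_n^2\,dt\le e^{-t_0}/(4g)$. Together with \eqref{eq:lai} and $g\le2/3$, this shows
\begin{equation}\label{eq:A}
A\le\Delta_n(C)+2^ne^{-t_0}/g\qquad\text{if }g>0.
\end{equation}
For $g>0$ and $n\ge60$ we also have $(\log F_n)'\ge3/7$ on $[t_0,t_0+2]$. Hence $dF_n(t_0+2)\ge2$, and \eqref{eq:lai} gives $\Delta_n(C)\ge2^ne^{-t_0-2}$. If $g\ge\kappa$, we conclude that $A\le(1+e^2/\kappa)\Delta_n(C)$.

\emph{Step 3: splitting the track when $g<\kappa$.} In the rest of the proof, implied constants do not depend on $\kappa$. Put
\[
a:=2/3-g^+,\qquad w:=\min(\sqrt n,1/g^+),\qquad u:=-\log(dF_n(an))\ge0,
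\]
with $1/0:=\infty$. Then $a\in[0.6,2/3]$, and $w\ge1/\kappa$ for large $n$. It suffices to prove
\begin{equation}\label{eq:goal}
\Delta_n(C)\gtrsim w\,d^2n^{-1}e^{n\psi(a)}.
\end{equation}
Indeed, if $w=\sqrt n$, the right-hand side is $\gtrsim d^2\rho^n/\sqrt n\gtrsim A$ by \eqref{eq:psi}. If $w<\sqrt n$, then $an=t_0$ and $u=0$. The right-hand side is then $\asymp2^ne^{-t_0}/g$ by \eqref{eq:stirling}, and \eqref{eq:A} applies.

We use \eqref{eq:split} with
\[
m:=\Bigl\lceil\frac{u+w/2}{I(a)-\eta/4}\Bigr\rceil,\qquad k:=n-m.
\]
The denominator lies in $[1/15,1/8]$. By \eqref{eq:stirling} and $d>e^{\eta n}$ we have $u\le n(I(a)-\eta)+O(\log n)$, and thus $m\le(1-6\eta)n+O(\sqrt n)$. If $w<\sqrt n$, then $m\le8w\le w^2$. So in all cases, for large $n$,
\[
k\ge\eta n,\qquad 4w\le m\le w^2.
\]
By \eqref{eq:stirling} and the choice of $m$,
\[
\log(d\gamma_k(ak))=mI(a)-u+O(1)=\eta m/4+w/2+O(1).
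\]
On $[ak-w,ak]$ we have $(\log\gamma_k)'(t)=(k-1)/t-1=1/2+O(1/w)$, and therefore
\begin{equation}\label{eq:flat}
e^{-t/2}\gamma_k(t)\asymp e^{-ak/2}\gamma_k(ak).
\end{equation}
On the window $\mathcal W:=[ak-w,ak-w+\eta w]$ it follows that
\begin{equation}\label{eq:window}
\eta m/4-O(1)\le\log(d\gamma_k(t))\le3\eta m/8+O(1).
\end{equation}

\emph{Step 4: grouping the components.} The window contains $\lfloor w/\sqrt m\rfloor\ge w/(2\sqrt m)$ disjoint intervals of the form $T=(t_1,t_1+\eta\sqrt m]$. For each of them put
\[
y_j:=e^{-(S_j^{(k)}-t_1)/2}\,1(S_j^{(k)}\in T)\le1,\qquad B:=E\Bigl(\sum_jy_j\Bigr).
\]
By \eqref{eq:flat}, $B\asymp\sqrt m\,d\gamma_k(t_1)$. Recall that $m\ge4/\kappa$. In view of \eqref{eq:window}, we can choose $\kappa$ so small that
\[
m\ge\max(m_1,1/\eta),\qquad 2m\le B\le e^{\eta m-\sqrt m}.
\]
Given $\bfX^{(k)}$, collect indices with $y_j>0$ successively into disjoint groups $J$ with $\sum_Jy_j\in[B/2,B]$, until the remaining sum is less than $B/2$. There are at least $\sum_jy_j/B-1/2$ groups, so their expected number is at least $1/2$.

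Let $\bfx$ agree with $\bfX^{(k)}$ on a group $J$ and vanish elsewhere. Then $x_j=2^ke^{-t_1}y_j^2$ and $y_j\ge e^{-\sqrt m/2}$ on $J$. Hence $\abs J\le e^{\eta m}$, and Proposition \ref{prop:small} applies with $\alpha\le2/B\le1/m$. Using \eqref{eq:flat}, \eqref{eq:stirling} and \eqref{eq:psi}, we obtain
\[
\delta_m(\bfx)\gtrsim\frac{\rho^m}{\sqrt m}\,2^ke^{-t_1}B^2
\asymp\sqrt m\,d^2n^{-1}\rho^me^{k\psi(a)}
\ge\sqrt m\,d^2n^{-1}e^{n\psi(a)}.
\]
The groups from all intervals are disjoint. By superadditivity, $\delta_m(\bfX^{(k)})$ is at least the sum of their contributions. Their expected total number is at least $w/(4\sqrt m)$, so \eqref{eq:split} gives \eqref{eq:goal}.
\end{proof}

\section{Fast Copula Tracks}\label{sec:fast}

Equation \eqref{eq:count} and $(N-1)^+\le\binom N2$ yield
\begin{equation}\label{eq:union}
\Delta_n(C)\le\sum_{i<j}E\bigl(\min(X_i^{(n)},X_j^{(n)})\bigr).
\end{equation}
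Each summand is also a lower bound for $\Delta_n(C)$. Lemma \ref{lem:tilt}(a) thus recovers the classical formula
\[
r(C):=\lim_{n\to\infty}\Delta_n(C)^{1/n}=\max_{i\ne j}\rho_{ij}.
\]
Let $r_d$ be the infimum of $r(C)$ over all copulas on $[0,1]^d$.

Our examples use the following theorem of \citet{wang}. If a distribution on $[0,1]$ has a monotone density and its mean lies in $[1/\ell,1-1/\ell]$, then there are $\ell$ random variables with this distribution whose sum is constant. After a random permutation they are exchangeable.

\begin{theorem}\label{thm:rate}
We have $r_2=\pi/4$. For $d\ge3$, the minimum of $r(C)$ over exchangeable copulas is $8/9-1/(9(d-1))$. For $d\ge4$,
\[
\frac89-\frac1{d-3}\le r_d\le\frac89-\frac1{9(d-1)}.
\]
Moreover, $\liminf_{d\to\infty}d\,(8/9-r_d)>1/9$.
\end{theorem}

\begin{proof}
For $d=2$, the rearrangement inequality shows that $U_2=1-U_1$ minimizes $\mu_{12}(s)$ for each $s$. By symmetry this gives $r_2=2\int_0^1\sqrt{u(1-u)}\,du=\pi/4$.

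For an exchangeable copula, $9\rho_{ij}-8=R_{12}\ge-1/(d-1)$ for $i\ne j$, with equality if $\sum_j\sqrt{U_j}$ is constant. The variable $\sqrt{U_j}$ has density $2v$ on $[0,1]$ and mean $2/3$, so equality is possible for $d\ge3$. The lower bound for $r_d$ is Proposition \ref{prop:rate}.

It remains to prove the last assertion. Since $r_d$ is nondecreasing in $d$, we may assume $d=3\ell$ with $\ell$ large. In the notation of \eqref{eq:muntz}, put $\zeta:=h_1-\phi_1$. Both $\phi_1$ and $\zeta$ are polynomials in $\sqrt u$ with integral zero. The function
\[
z_s:=\int_0^1u^s\zeta(u)\,du=\frac{b_sq_sq_1}{1-q_sq_1}
\]
has a simple zero at $s=1/2$.

Split the indices into three groups of size $\ell$. Let $\Theta$ be uniform on $\{0,2\pi/3,4\pi/3\}$ and put $\Theta_l:=\Theta+2\pi l/3$. Given $\Theta$, let the groups be independent. Within group $l$, let the $U_j$ be conditionally exchangeable with density
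\[
1+\sigma\cos(\Theta_l)\,\phi_1+\sigma_0\sin(\Theta_l)\,\zeta
\]
and with a conditionally constant sum of square roots. Here $0<\sigma\le\sigma_0$, and $\sigma_0$ is a small absolute constant. This is possible for $\ell\ge4$, because the conditional density of $\sqrt{U_j}$ is still increasing, with mean in $[1/2,3/4]$. Averaging over $\Theta$ gives uniform margins.

In group $l$ we have $\sum_jf_j=\ell\sigma\cos\Theta_l$. Taking second moments gives
\[
9\rho_{ij}-8=R_{ij}=\frac{\ell\sigma^2/2-1}{\ell-1}
\]
for distinct $i,j$ in the same group. For $i,j$ in different groups,
\[
\mu_{ij}(s)=\frac2{(1+s)(2-s)}-\frac{\sigma^2b_sb_{1-s}+\sigma_0^2z_sz_{1-s}}2\pm\frac{\sqrt3}2\sigma\sigma_0(z_sb_{1-s}-b_sz_{1-s}).
\]
Thus $9\mu_{ij}(1/2)-8=-\sigma^2/4$, and $|\mu_{ij}'(1/2)|$ is a fixed positive multiple of $\sigma$. By \eqref{eq:basic}, $\rho_{ij}\le\mu_{ij}(1/2)-\mu_{ij}'(1/2)^2/16$. Hence $9\rho_{ij}-8\le-(1+c_0)\sigma^2/4$ with an absolute $c_0>0$.

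Choose $\sigma^2=4/((3+c_0)\ell)$. Both kinds of pairs then satisfy
\[
9\rho_{ij}-8\le-\frac{3+3c_0}{3+c_0}\cdot\frac1d,
\]
and the first fraction exceeds one.
\end{proof}

The next result shows that the exponential factor in Theorem \ref{thm:lower} is necessary. It completes the proof of \eqref{eq:main}.

\begin{theorem}
There is an absolute constant $K$ such that, for all $n\ge1$ and $d\ge2$, some copula $C$ on $[0,1]^d$ satisfies $\Delta_n(C)\le Ke^{-n/(8d)}\Delta_n(\Pi_d)$.
\end{theorem}

\begin{proof}
If $n\le d$, or if $n$ is at most an absolute constant, take $C=\Pi_d$. Otherwise $\Delta_n(\Pi_d)\asymp d^2\rho^n/\sqrt n$ by Lemma \ref{lem:indep}. The optimal exchangeable copula from Theorem \ref{thm:rate} has $\rho_{ij}\le\rho e^{-1/(8d)}$ for $i\ne j$, including the case $d=2$. Now apply \eqref{eq:union} and Lemma \ref{lem:tilt}(b).
\end{proof}

\begin{rem}\label{rem:vary}\upshape
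Theorem \ref{thm:lower} fails if the copula may change along the track. Let $(V_1,V_2,V_3)$ follow the optimal exchangeable trivariate copula, so that $2E(\sqrt{V_1V_2})=5/6$. Each map $\iota:\{1,\dots,d\}\to\{1,2,3\}$ yields a rv $(V_{\iota(1)},\dots,V_{\iota(d)})$ with uniform margins. Run through these $3^d$ copulas periodically. Any two indices receive different values under two thirds of the maps. By \eqref{eq:union} and $\min(x,y)\le\sqrt{xy}$, the geometric rate is at most $(5/6)^{2/3}<8/9$ in every dimension.
\end{rem}

We have not determined whether $d(8/9-r_d)$ converges; its limit points lie in $(1/9,1]$. Nor do we treat generators with non-uniform margins, since the proof of Lemma \ref{lem:select} depends on the numerical constants in Lemma \ref{lem:expand}.

\end{document}
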